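\documentclass[12pt,a4paper]{amsart}

\usepackage{amssymb,amsthm,amsmath}
\usepackage{tikz}
\usepackage{hyperref}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\II}{\mathbb{I}}
\newcommand{\JJ}{\mathbb{J}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Sc}{\mathcal{S}}
\renewcommand{\arraystretch}{1.3}

\title[The relations between the asymmetries of copulas]{The relations between the asymmetries of bivariate copulas: all pairs and all proper subgroups of $D_4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The symmetries of the square give a bivariate copula six measures of asymmetry in the supremum norm. Kokol Bukov\v{s}ek, Ko\v{s}ir, Moj\v{s}kerc and Omladi\v{c} showed that two of them, radial asymmetry and non-exchangeability, fill a non-convex hexagon. We add the asymmetry about the opposite diagonal and prove that the exact range of the three measures is a union of two convex polyhedra. We also find the exact range for every other proper subgroup of the dihedral group and for all fifteen pairs of measures. For the six measures together, the triangle inequalities are the only restrictions as long as no value exceeds $\frac1{12}$, and this constant is optimal. For quasi-copulas the optimal constant is $\frac18$, although the ranges for pairs and for proper subgroups are the same as for copulas.
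\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A bivariate copula $C$ describes a distribution of mass on the unit square with uniform marginals. Moving this mass by an element $g$ of the dihedral group $D_4$ produces another copula $C^g$, and
\[
\mu_g(C)=\max\big\{|C(u,v)-C^g(u,v)|\colon u,v\in[0,1]\big\}
\]
measures the failure of the corresponding symmetry. A rotation and its inverse give the same number, so there are six non-trivial measures. They belong to the half turn $R$, the reflections $T$ and $A$ in the main and the opposite diagonal, the reflections $\sigma_1$ and $\sigma_2$ of one variable, and the quarter turn $Q$. The measure $\mu_R$ is known as \emph{radial asymmetry}, and $\mu_T$ as \emph{non-exchangeability}.

The largest value of $\mu_T$ is $\frac13$, as shown by Klement and Mesiar \cite{KM} and by Nelsen \cite{Ne}, and the same holds for $\mu_R$ \cite{Ne}. Other norms were considered in \cite{DDU,DKSU}, and higher dimensions in \cite{HS}. Fuchs and Schmidt \cite{FS} investigated the action of $D_4$ on copulas. Non-exchangeability was compared with measures of concordance in \cite{KKMO20}, and exact regions for triples of measures of concordance were found in \cite{FT,KLMS}.

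The work closest to ours is that of Kokol Bukov\v{s}ek, Ko\v{s}ir, Moj\v{s}kerc and Omladi\v{c} \cite{KKMO}. They proved that the points $(\mu_R(C),\mu_T(C))$ fill a hexagon with a re-entrant vertex at $(\frac3{10},\frac15)$. Their bounds cannot be improved in terms of these two measures alone.

We ask which further restrictions the other symmetries impose. The transformations $R$ and $T$ generate the subgroup $\{e,R,T,A\}$, and our first result is the exact range of $(\mu_R,\mu_T,\mu_A)$. It is the union of a convex polyhedron and its mirror image, and the re-entrant vertex of the hexagon is the point where the outlines of their projections cross. We then determine the range for every other proper subgroup of $D_4$ and for every pair of measures. The hexagon turns out to be the only non-convex shape among the pairs.

Like the estimates in \cite{KKMO}, the bounds in these results use only monotonicity and the Lipschitz property, so they also hold for quasi-copulas. Our last result shows that such arguments cannot settle all triples. If $\mu_{\sigma_1}=\mu_{\sigma_2}=0$, then the largest value of $\mu_T$ is $\frac1{12}$ for copulas and $\frac18$ for quasi-copulas. We prove that these are exactly the levels up to which the six measures can be prescribed freely, subject to the triangle inequalities.

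Our main construction mixes copulas after distorting their marginals. It makes several supremum norms affine at once, so a few small permutations suffice to realize a whole polyhedron.

Notation is fixed in Section~\ref{sec:prelim}, and the results are stated in Section~\ref{sec:main}. We prove the inequalities in Section~\ref{sec:bounds} and construct the required copulas in Section~\ref{sec:real}. Section~\ref{sec:concl} records some consequences and what remains open.

\section{Preliminaries}\label{sec:prelim}

We write $\II=[0,1]$, $\JJ=[0,\frac12]$ and $z_+=\max\{z,0\}$, and $\|\cdot\|$ is the supremum norm. A \emph{quasi-copula} is a function $C\colon\II^2\to\II$ which agrees with $\Pi(u,v)=uv$ on the boundary of $\II^2$ and is non-decreasing and $1$-Lipschitz in each variable \cite{GQRS}. It is a \emph{copula} if it is also $2$-increasing, that is, if it gives every rectangle non-negative mass. Every quasi-copula satisfies the Fr\'echet--Hoeffding bounds
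\[
(u+v-1)_+\le C(u,v)\le\min\{u,v\}.
\]
We will use Sklar's theorem in this form: a bivariate distribution function with marginals $\varphi$ and $\psi$ equals $C(\varphi(u),\psi(v))$ for some copula $C$. See \cite{DS} for these facts.

The transformations
\[
C^T(u,v)=C(v,u),\quad C^{\sigma_1}(u,v)=v-C(1-u,v),\quad C^{\sigma_2}(u,v)=u-C(u,1-v)
\]
preserve copulas, quasi-copulas and the supremum distance. We compose them by the rule $C^{gh}=(C^g)^h$. They generate the group $D_4$, in which $T\sigma_1=\sigma_2T$. Put
\[
R=\sigma_1\sigma_2,\qquad A=RT,\qquad Q=\sigma_2T .
\]
Thus $C^R$ is the survival copula. For a copula $C$, the value $C^g(u,v)$ is the mass that $C$ gives to the following rectangle:
\[
\begin{array}{ll@{\qquad}ll}
\sigma_1\colon&[1-u,1]\times[0,v],&T\colon&[0,v]\times[0,u],\\
\sigma_2\colon&[0,u]\times[1-v,1],&Q\colon&[0,v]\times[1-u,1],\\
R\colon&[1-u,1]\times[1-v,1],&A\colon&[1-v,1]\times[1-u,1].
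\end{array}
\]
Every proper subgroup of $D_4$ is contained in one of the groups
\[
\{e,R,T,A\},\qquad H=\{e,R,\sigma_1,\sigma_2\},\qquad\{e,R,Q,Q^{-1}\}.
\]

\begin{definition}
For a quasi-copula $C$ and $g\in D_4$ let $\mu_g(C)=\|C-C^g\|$. A point $(u,v)$ is a \emph{$g$-witness} of $C$ if $C(u,v)-C^g(u,v)=\mu_g(C)$.
\end{definition}

When $C$ is understood we abbreviate
\[
r=\mu_R(C),\quad t=\mu_T(C),\quad a=\mu_A(C),\quad s_i=\mu_{\sigma_i}(C),\quad q=\mu_Q(C).
\]
The identity $\mu_g(C^h)=\mu_{hgh^{-1}}(C)$ gives two symmetries, which we use throughout.
\begin{itemize}
\item Replacing $C$ by $C^{\sigma_1}$ or $C^{\sigma_2}$ exchanges $t$ and $a$ and fixes the other four measures.
\item Replacing $C$ by $C^T$ exchanges $s_1$ and $s_2$ and fixes the other four measures.
\end{itemize}

\begin{definition}
A function $\ell\colon D_4\to[0,\infty)$ is a \emph{length function} if $\ell(e)=0$, $\ell(g^{-1})=\ell(g)$, and the triangle inequalities $\ell(gh)\le\ell(g)+\ell(h)$ hold for all $g,h\in D_4$.
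\end{definition}

Since $D_4$ acts by isometries, $g\mapsto\mu_g(C)$ is a length function. In particular,
\begin{equation}\label{eq:tri}
|t-a|\le r\le t+a,\qquad |s_1-s_2|\le r\le s_1+s_2,\qquad r\le 2q .
\end{equation}

\section{The main results}\label{sec:main}

For a tuple $G=(g_1,\dots,g_k)$ of elements of $D_4$ put $\mu_G=(\mu_{g_1},\dots,\mu_{g_k})$ and
\[
\Omega_G=\{\mu_G(C)\colon C\text{ is a bivariate copula}\}.
\]
Let $\PP$ be the convex hull of the origin $O$ and the points
\[
X_1(0,\tfrac14,\tfrac14),\quad X_2(\tfrac14,0,\tfrac14),\quad X_3(\tfrac14,\tfrac14,\tfrac14),\quad X_4(\tfrac13,\tfrac13,0),\quad X_5(\tfrac13,\tfrac13,\tfrac16).
\]
For points and subsets of $\mathbb R^3$, a star denotes the exchange of the last two coordinates.

\begin{theorem}\label{th:RTA}
We have $\Omega_{R,T,A}=\PP\cup\PP^*$. This is the set of all $(r,t,a)$ such that
\begin{equation}\label{eq:RTA}
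\begin{gathered}
|t-a|\le r\le t+a,\qquad 4\max\{t,a\}\le1+r,\qquad 4r\le1+\max\{t,a\},\\
t+a\le\tfrac12,\qquad r+\min\{t,a\}\le\tfrac12 .
\end{gathered}
\end{equation}
The range over all quasi-copulas is the same.
\end{theorem}

Dropping the last coordinate gives the hexagon of \cite[Theorem 3.1]{KKMO}, see Figure~\ref{fig}.

\begin{figure}[h]
\centering
\begin{tikzpicture}[scale=1.05]
\fill[blue,opacity=0.2] (0,0)--(3,0)--(4,4)--(0,3)--cycle;
\fill[red,opacity=0.2] (0,0)--(4,0)--(4,2)--(3,3)--(0,3)--cycle;
\draw[thick] (0,0)--(3,0)--(4,4)--(0,3)--cycle;
\draw[thick,dashed] (0,0)--(4,0)--(4,2)--(3,3)--(0,3)--cycle;
\draw[->] (0,0)--(4.7,0) node[right]{$r$};
\draw[->] (0,0)--(0,4.4) node[above]{$t$};
\fill (3.6,2.4) circle (2pt) node[above right]{$(\frac3{10},\frac15)$};
\node[below] at (3,0) {$\frac14$};
\node[below] at (4,0) {$\frac13$};
\node[left] at (0,3) {$\frac14$};
\node[left] at (0,4) {$\frac13$};
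\end{tikzpicture}
\caption{The projections of $\PP$ (solid) and $\PP^*$ (dashed).}
\label{fig}
\end{figure}

Next, let $\Sc$ be the convex hull of $O$, the points
\[
Y_1(\tfrac14,\tfrac14,0),\quad Y_2(0,\tfrac12,\tfrac12),\quad Y_3(\tfrac14,\tfrac12,\tfrac12),\quad Y_4(\tfrac13,\tfrac13,\tfrac13),\quad Y_5(\tfrac3{10},\tfrac25,\tfrac3{10}),
\]
and the points $Y_1^*$ and $Y_5^*$.

\begin{theorem}\label{th:H}
We have $\Omega_{R,\sigma_1,\sigma_2}=\Sc$. This is the set of all $(r,s_1,s_2)$ such that
\begin{equation}\label{eq:H}
\begin{gathered}
|s_1-s_2|\le r\le s_1+s_2,\qquad 2\max\{s_1,s_2\}-\min\{s_1,s_2\}\le\tfrac12,\\
2r+\max\{s_1,s_2\}\le1,\qquad 3r+|s_1-s_2|\le1,\qquad 5r\le1+s_1+s_2 .
\end{gathered}
\end{equation}
The range over all quasi-copulas is the same.
\end{theorem}

The group of rotations carries only the two measures $\mu_R$ and $\mu_Q$, so it is covered by the next result.

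\begin{theorem}\label{th:pairs}
The fifteen sets $\Omega_{g,h}$ are the following polygons, where $i\in\{1,2\}$:
\[
\begin{array}{l|l}
(g,h)&\text{consecutive vertices}\\ \hline
(R,T),\ (R,A)&(0,0),\ (\frac13,0),\ (\frac13,\frac16),\ (\frac3{10},\frac15),\ (\frac13,\frac13),\ (0,\frac14)\\
(T,A)&(0,0),\ (\frac13,0),\ (\frac13,\frac16),\ (\frac16,\frac13),\ (0,\frac13)\\
(\sigma_1,\sigma_2)&(0,0),\ (\frac14,0),\ (\frac12,\frac12),\ (0,\frac14)\\
(R,\sigma_i),\ (T,Q),\ (A,Q)&(0,0),\ (\frac14,0),\ (\frac13,\frac13),\ (\frac14,\frac12),\ (0,\frac12)\\
(R,Q)&(0,0),\ (\frac27,\frac17),\ (\frac13,\frac13),\ (\frac14,\frac12),\ (0,\frac12)\\
(T,\sigma_i),\ (A,\sigma_i)&(0,0),\ (\frac15,0),\ (\frac27,\frac17),\ (\frac13,\frac13),\ (\frac14,\frac12),\ (0,\frac12)\\
(\sigma_i,Q)&(0,0),\ (\frac14,0),\ (\frac12,\frac12),\ (0,\frac15)
\end{array}
\]
The ranges over all quasi-copulas are the same.
\end{theorem}

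The first row is the result of \cite{KKMO}. The other polygons are convex. For the whole group we have the following sharp threshold.

\begin{theorem}\label{th:D4}
For every length function $\ell$ on $D_4$ with $\max\ell\le\frac1{12}$ there is a copula $C$ such that $\mu_g(C)=\ell(g)$ for all $g\in D_4$. For every length function with $\max\ell\le\frac18$ there is such a quasi-copula. Neither constant can be increased.
\end{theorem}

Two lemmas prepare the proofs. The first reduces all six measures to the quarter $\JJ^2$. For a quasi-copula $C$ put
\[
b=\max\big\{C(\tfrac12,\tfrac12),\ \tfrac12-C(\tfrac12,\tfrac12)\big\}\in[\tfrac14,\tfrac12].
\]

\begin{lemma}\label{le:fold}
Let $C$ be a quasi-copula and $g\in D_4$.

\emph{(a)} We have $\mu_g(C)=\max_{h\in D_4}\max_{\JJ^2}|C^h-C^{gh}|$.

\emph{(b)} We have $\mu_g(C)\le b$. If $g\in\{\sigma_1,\sigma_2,Q\}$, then also $\mu_g(C)\ge2b-\frac12$.
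\end{lemma}

\begin{proof}
(a) The function $|C^h-(C^g)^h|$ is $|C-C^g|$ composed with the symmetry of the square that corresponds to $h$. The images of $\JJ^2$ under these symmetries cover $\II^2$.

(b) The value $C^h(\frac12,\frac12)$ equals $C(\frac12,\frac12)$ for $h\in\{e,R,T,A\}$ and $\frac12-C(\frac12,\frac12)$ otherwise. This gives the lower bound. It also gives $0\le C^h\le b$ on $\JJ^2$, so the upper bound follows from (a).
\end{proof}

\begin{lemma}\label{le:hull}
Every solution of \eqref{eq:RTA} lies in $\PP\cup\PP^*$, and every solution of \eqref{eq:H} lies in $\Sc$.
\end{lemma}

\begin{proof}
For the first claim we may assume that $a\le t$. Then \eqref{eq:RTA} implies
\[
|r-t|\le a\le\min\{r+t,\tfrac14,\tfrac12-r,\tfrac12-t\},\qquad 4t-r\le1,\qquad 4r-t\le1 .
\]
We show that every solution of this system lies in $\PP$. Both the system and $\PP$ are symmetric in $r$ and $t$, so let $r\le t$. Put $\lambda=4(t-r)\in\II$ and $z=a-t+r$. Then $(r,t,a)=\lambda X_1+(r,r,z)$ and
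\[
0\le z\le2r,\qquad z\le\tfrac{1-\lambda}4,\qquad r+z\le\tfrac{1-\lambda}2,\qquad r\le\tfrac{1-\lambda}3 .
\]
Hence $(r,r,z)$ is $1-\lambda$ times a point of the pentagon with vertices $O$, $\frac12(X_1+X_2)$, $X_3$, $X_5$, $X_4$, and so $(r,t,a)\in\PP$.

For the second claim we may assume that $s_2\le s_1$. Then $(s_1,s_2)$ lies in the triangle $\Delta$ with vertices $(0,0)$, $(\frac14,0)$, $(\frac12,\frac12)$. The triangle $OY_1Y_2$ projects onto $\Delta$ and lies in the plane $r=s_1-s_2$. Let $Z=\frac12(Y_1+Y_1^*)$. The projections of the triangles $OY_1Z$, $ZY_1Y_4$, $Y_1Y_5Y_4$ and $Y_4Y_5Y_3$ cover $\Delta$, and these triangles lie in the planes
\[
r=s_1+s_2,\qquad 5r=1+s_1+s_2,\qquad 3r+s_1-s_2=1,\qquad 2r+s_1=1,
\]
respectively. By \eqref{eq:H}, the point $(r,s_1,s_2)$ therefore lies between two points of $\Sc$ with the same last two coordinates.
\end{proof}

\section{The bounds}\label{sec:bounds}

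Throughout this section $C$ is a quasi-copula. To treat $R$, $T$ and $A$ we use coordinates along the diagonals. Define
\[
f(x,y)=2C(u,v)-u-v+\tfrac12,\qquad\text{where } x=u+v-1,\quad y=v-u .
\]
The right-hand side is $1$-Lipschitz in $u$ and in $v$, and $|u-u'|+|v-v'|=\max\{|x-x'|,|y-y'|\}$. This fact and the Fr\'echet--Hoeffding bounds give
\begin{gather}
|f(x,y)-f(x',y')|\le\max\{|x-x'|,|y-y'|\},\label{eq:L}\\
|x|-\tfrac12\le f(x,y)\le\tfrac12-|y|.\label{eq:F}
\end{gather}
The functions attached in the same way to $C^T$, $C^A$, $C^R$ and $C^{\sigma_1}$ are $f(x,-y)$, $f(-x,y)$, $f(-x,-y)$ and $-f(y,x)$, respectively.

The first proposition restates \cite[Propositions 4.1 and 4.2]{KKMO} in a symmetric form. We include a short proof.

\begin{proposition}\label{pr:four}
We have $4\max\{t,a\}\le1+r$ and $4r\le1+\max\{t,a\}$.
\end{proposition}

\begin{proof}
Choose $(x,y)$ with $f(x,y)-f(x,-y)=2t$. By \eqref{eq:L} we have $|y|\ge t$ and
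\[
2t\le2r+f(-x,-y)-f(x,-y)\le2r+2|x| .
\]
Now \eqref{eq:F} gives $2t\le1-|x|-|y|\le1-(t-r)-t$, that is, $4t\le1+r$. Applying this to $C^{\sigma_1}$ gives $4a\le1+r$.

Next choose $(x,y)$ with $f(x,y)-f(-x,-y)=2r$. By \eqref{eq:L} we have $\max\{|x|,|y|\}\ge r$. After replacing $C$ by $C^{\sigma_1}$ if necessary, we may assume that $|y|\ge r$. As before, $2r\le2t+2|x|$, and so $2r\le1-(r-t)-r$.
\end{proof}

The next lemma handles a large value of $t$ and a large value of $r$ together. Its case $x_1=-x_0$ is a reflected form of \cite[Proposition 4.3]{KKMO}.

\begin{lemma}\label{le:key}
Suppose that $f(x_0,\eta)-f(x_1,-\eta)=2k$, where $|x_0|=|x_1|$ and $|\eta|\ge k\ge\frac14$. Then $a\le\frac12-k$.
\end{lemma}

\begin{proof}
Passing to $C^T$ if necessary, we assume that $\eta>0$. Put $\xi=|x_0|$ and $z=f(x_0,\eta)$. Applying \eqref{eq:F} at the two given points yields
\begin{equation}\label{eq:z}
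2k+\xi-\tfrac12\le z\le\tfrac12-\eta .
\end{equation}
Thus $\xi+\eta\le1-2k$. Since $\eta\ge k\ge\frac14$, it follows that $k\le\frac13$ and $\xi\le\eta\le\frac12$.

Choose $x\ge0$ and $y$ such that $f(x,y)$ and $f(-x,y)$ differ by $2a$. Call the larger value $f_1$ and the smaller one $f_2$. By \eqref{eq:L} and \eqref{eq:F} we have $x\ge a$ and
\begin{align}
f_1&\le\tfrac12-|y|,& f_1&\le z-2k+\max\{x+\xi,|y+\eta|\},\label{eq:up}\\
f_2&\ge x-\tfrac12,& f_2&\ge z-\max\{x+\xi,|y-\eta|\}.\label{eq:down}
\end{align}

\textbf{Case I.} Let $x+\xi\ge|y+\eta|$. The second bound in \eqref{eq:up}, the first bound in \eqref{eq:down}, and \eqref{eq:z} give
\[
2a\le z-2k+\xi+\tfrac12\le1-2k+\xi-\eta\le1-2k .
\]

\textbf{Case II.} Let $|y-\eta|\le x+\xi<|y+\eta|$. We add the two bounds in \eqref{eq:up}, and also the two bounds in \eqref{eq:down}. With \eqref{eq:z} this gives
\[
2f_1\le z-2k+\eta+\tfrac12\le1-2k,\qquad 2f_2\ge z-\xi-\tfrac12\ge2k-1 .
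\]
Hence $2a=f_1-f_2\le1-2k$.

\textbf{Case III.} Let $x+\xi<\min\{|y+\eta|,|y-\eta|\}$. The second bounds in \eqref{eq:up} and \eqref{eq:down} give
\[
2a\le|y+\eta|+|y-\eta|-2k=2\max\{|y|,\eta\}-2k .
\]
If $|y|\le\eta$ we are done, because $\eta\le\frac12$. Otherwise $|y|\ge a+k$, and the first bounds give $2a\le1-x-|y|\le1-2a-k$. Therefore $a\le\frac{1-k}4\le\frac12-k$, where the last step uses $k\le\frac13$.
\end{proof}

\begin{proposition}\label{pr:half}
We have $t+a\le\frac12$ and $r+\min\{t,a\}\le\frac12$.
\end{proposition}

\begin{proof}
For the first inequality we may assume that $t\ge a$ and $t\ge\frac14$. A point with $f(x,y)-f(x,-y)=2t$ has $|y|\ge t$, so Lemma~\ref{le:key} applies with $k=t$.

It follows that $\min\{t,a\}\le\frac14$, which settles the second inequality for $r<\frac14$. Let $r\ge\frac14$. As in the proof of Proposition~\ref{pr:four}, we may assume that $f(x,y)-f(-x,-y)=2r$ at a point with $|y|\ge r$. Then Lemma~\ref{le:key} applies with $k=r$.
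\end{proof}

For the remaining bounds we return to the coordinates $u,v$. Fix $g\in D_4$ and put $k=\mu_g(C)$. By Lemma~\ref{le:fold}(a) there are $h\in D_4$, a point $(u,v)\in\JJ^2$ and an ordering $D,E$ of $C^h,C^{gh}$ such that
\begin{equation}\label{eq:DE}
D(u,v)=k+w,\qquad E(u,v)=w\ge0 .
\end{equation}
We are free to \emph{transpose} this configuration, that is, to replace $h$ by $hT$ and $(u,v)$ by $(v,u)$. Note that $D(\frac12,v)-D^{\sigma_1}(\frac12,v)=2D(\frac12,v)-v$, and similarly for $\sigma_2$. Therefore
\begin{equation}\label{eq:uv}
u,v\ge k+w,\qquad \mu_{\sigma_1}(D)\ge2(k+w)-v,\qquad \mu_{\sigma_2}(D)\ge2(k+w)-u .
\end{equation}
Here $\mu_{\sigma_1}(D)$ and $\mu_{\sigma_2}(D)$ are $s_1$ and $s_2$ in some order.

The next proof compares the asymmetry with the value at the centre of the square. For $\mu_T$ alone, this amounts to the comparison with Blomqvist's beta studied in \cite{KKMO20}.

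\begin{proposition}\label{pr:mixed}
For $k\in\{r,t,a\}$ and $p\in\{s_1,s_2,q\}$ we have
\[
2k+p\le1\qquad\text{and}\qquad4k\le1+p .
\]
Moreover, $3r+|s_1-s_2|\le1$ and $5r\le1+s_1+s_2$.
\end{proposition}

\begin{proof}
For the last two claims we take $k=r$. If $k\le\frac14$, everything follows from $0\le p\le\frac12$ and \eqref{eq:tri}.

Let $k>\frac14$, and take \eqref{eq:DE} for the corresponding $g\in\{R,T,A\}$. Then $D$ and $E$ have the same value at $(\frac12,\frac12)$. This value is at least $k>\frac14$, so it equals $b$. The Lipschitz property of $E$ gives
\[
b\le w+1-u-v .
\]
By \eqref{eq:uv} we have $v\ge k+w+(k-\mu_{\sigma_1}(D))_+$ and $u\ge k+w+(k-\mu_{\sigma_2}(D))_+$. Hence
\begin{equation}\label{eq:b1}
b+2k+(k-s_1)_++(k-s_2)_+\le1 .
\end{equation}
After transposing if necessary, we have $v\le u$. Then
\[
D^Q(u,v)=D^{\sigma_2}(v,u)\le D^{\sigma_2}(u,\tfrac12)=u-D(u,\tfrac12)\le u-k-w,
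\]
so $q=\mu_Q(D)\ge2(k+w)-u$. The same argument now gives
\begin{equation}\label{eq:b2}
b+2k+(k-q)_+\le1 .
\end{equation}
By Lemma~\ref{le:fold}(b), $b$ is at least as large as each of $k,s_1,s_2,q$. All four claims follow by inserting these lower bounds into \eqref{eq:b1} and \eqref{eq:b2}.
\end{proof}

\begin{proposition}\label{pr:five}
For $k\in\{t,a,q\}$ and $i\in\{1,2\}$ we have $5k\le1+3s_i$.
\end{proposition}

\begin{proof}
Take \eqref{eq:DE} for the corresponding $g\in\{T,A,Q\}$. Exactly one of $h$ and $gh$ belongs to $H$. So $(\mu_{\sigma_1},\mu_{\sigma_2})$ equals $(s_1,s_2)$ for one of $D,E$ and $(s_2,s_1)$ for the other. After transposing if necessary, we have $\mu_{\sigma_1}(D)=\mu_{\sigma_2}(E)=s_i$. Then
\[
s_i\ge u-2E(u,\tfrac12)\ge u-2(w+\tfrac12-v),
\]
while \eqref{eq:uv} gives $2s_i\ge4(k+w)-2v$. Adding, we obtain $3s_i\ge4k+2w+u-1\ge5k-1$.
\end{proof}

The following is the only bound in this section that uses the $2$-increasing property.

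\begin{proposition}\label{pr:joint}
If $s_1=s_2=0$, then $t\le\frac18$. If in addition $C$ is a copula, then $t\le\frac1{12}$.
\end{proposition}

\begin{proof}
Both $C$ and $C^T$ are invariant under $H$, so they agree with $\Pi$ on the boundary of $\JJ^2$. Lemma~\ref{le:fold}(a) gives $t=|C(u,v)-C(v,u)|$ for some $u\le v\le\frac12$. Both values $C(u,v)$ and $C(v,u)$ lie in each of the intervals
\[
[0,\tfrac u2],\qquad[\tfrac u2-(\tfrac12-v),\tfrac u2],\qquad[C(u,u),C(u,u)+v-u].
\]
Hence $4t\le u+(\frac12-v)+(v-u)=\frac12$.

If $C$ is a copula, then $(u,v)\mapsto4C(\frac u2,\frac v2)$ is a copula with non-exchangeability $4t$. So $4t\le\frac13$ by \cite{KM,Ne}.
\end{proof}

Together these estimates give one half of each main result.

\begin{theorem}\label{th:bounds}
For every quasi-copula, $(r,t,a)$ satisfies \eqref{eq:RTA}, $(r,s_1,s_2)$ satisfies \eqref{eq:H}, and each pair of measures lies in the polygon listed in Theorem~\ref{th:pairs}. The constants in Theorem~\ref{th:D4} cannot be increased.
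\end{theorem}

\begin{proof}
The system \eqref{eq:RTA} follows from \eqref{eq:tri} and Propositions~\ref{pr:four} and~\ref{pr:half}. Lemma~\ref{le:fold}(b) gives
\begin{equation}\label{eq:odd}
2p-\tilde p\le\tfrac12\qquad\text{for all } p,\tilde p\in\{s_1,s_2,q\}.
\end{equation}
This, \eqref{eq:tri} and Proposition~\ref{pr:mixed} give \eqref{eq:H}.

The polygons for pairs inside $\{R,T,A\}$ or inside $H$ are the coordinate projections of $\PP\cup\PP^*$ and $\Sc$, so Lemma~\ref{le:hull} covers them. By symmetry, four pairs remain. Their polygons are cut out of $\JJ^2$ by the following inequalities:
\[
\begin{array}{ll}
(A,Q)\colon&2a+q\le1,\quad4a\le1+q;\\
(R,Q)\colon&2r+q\le1,\quad4r\le1+q,\quad r\le2q;\\
(A,\sigma_1)\colon&2a+s_1\le1,\quad4a\le1+s_1,\quad5a\le1+3s_1;\\
(\sigma_1,Q)\colon&2s_1-q\le\frac12,\quad5q\le1+3s_1 .
\end{array}
\]
These hold by \eqref{eq:tri}, \eqref{eq:odd} and Propositions~\ref{pr:mixed} and~\ref{pr:five}.

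Finally, the function equal to $0$ on $H$ and to $c>0$ elsewhere is a length function. By Proposition~\ref{pr:joint}, no copula realizes it if $c>\frac1{12}$, and no quasi-copula does if $c>\frac18$.
\end{proof}

\section{Realizations}\label{sec:real}

The measure $\mu_g$ is convex, and it is affine on mixtures of copulas that share a $g$-witness. Mixing with a symmetric copula, as in \cite[Proposition 5.5]{KKMO}, is a special case. The copulas that we need have their witnesses at different points, so we align the witnesses before mixing.

A \emph{symmetric distortion} is a continuous non-decreasing map $\varphi\colon\II\to\II$ with $\varphi(0)=0$ and $\varphi(1-u)=1-\varphi(u)$ for all $u$.

\begin{lemma}\label{le:mix}
Let $C_1,\dots,C_n$ be copulas, let $\varphi_i,\psi_i$ be symmetric distortions, and let $G$ be a tuple of elements of $D_4$. Assume that $\varphi_i=\psi_i$ for all $i$, or that all entries of $G$ lie in $H$. Suppose that for each $g$ in $G$ there is a point $(u_g,v_g)$ such that $(\varphi_i(u_g),\psi_i(v_g))$ is a $g$-witness of $C_i$ for every $i$. Then $\Omega_G$ contains the convex hull of the origin and the points $\mu_G(C_1),\dots,\mu_G(C_n)$.
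\end{lemma}

\begin{proof}
Add $C_0=\Pi$ to the list, with $\varphi_0=\psi_0$ the identity. All its measures vanish, so every point is a witness of $C_0$. Let $\lambda_0,\dots,\lambda_n\ge0$ have sum $1$. Then $\varphi=\sum\lambda_i\varphi_i$ and $\psi=\sum\lambda_i\psi_i$ are symmetric distortions, and they are the marginals of the distribution function $\sum\lambda_iC_i(\varphi_i(u),\psi_i(v))$. By Sklar's theorem there is a copula $C$ with
\begin{equation}\label{eq:mix}
C(\varphi(u),\psi(v))=\sum_i\lambda_iC_i(\varphi_i(u),\psi_i(v))\qquad\text{for all }u,v\in\II .
\end{equation}
This identity persists when $\sigma_1$ is applied to all the copulas in it, because
\[
C^{\sigma_1}(\varphi(u),\psi(v))=\psi(v)-C(\varphi(1-u),\psi(v))=\sum_i\lambda_i\big(\psi_i(v)-C_i(1-\varphi_i(u),\psi_i(v))\big).
\]
The same holds for $\sigma_2$, and for $T$ if $\varphi_i=\psi_i$ for all $i$. So for each $g$ in $G$ we have
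\[
(C-C^g)(\varphi(u),\psi(v))=\sum_i\lambda_i(C_i-C_i^g)(\varphi_i(u),\psi_i(v)).
\]
Since $\varphi$ and $\psi$ are onto, $\mu_g(C)\le\sum\lambda_i\mu_g(C_i)$. Taking $(u,v)=(u_g,v_g)$ shows that equality holds.
\end{proof}

We will specify the distortions by their values $p_j=\varphi(\frac j8)$ and $p_j'=\psi(\frac j8)$ for $j\le3$. Linear interpolation shows that any numbers $0\le p_1\le p_2\le p_3\le\frac12$ can occur. Note that $\varphi(\frac12)=\frac12$ and $\varphi(\frac58)=1-p_3$.

For a permutation $\pi$ of $\{1,\dots,n\}$, let $B_\pi$ be the checkerboard copula that spreads mass $\frac1n$ uniformly over each cell $(i,\pi(i))$ of the uniform $n\times n$ grid. Then $B_\pi^g=B_{\pi^g}$, where $\sigma_1$ reverses $\pi$, $\sigma_2$ replaces each entry $j$ by $n+1-j$, and $T$ inverts $\pi$.

The difference $B_\pi-B_\pi^g$ is bilinear on each cell, so its norm is attained at a grid point. The argument of Lemma~\ref{le:fold}(a) then gives a \emph{counting rule}. Call a rectangle of cells a \emph{corner block} if it contains a corner of $\II^2$ and has at most $\frac n2$ rows and at most $\frac n2$ columns. Then $n\mu_g(B_\pi)$ is the largest absolute difference between the numbers of occupied cells in a corner block and in its image under $g$.

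\begin{proposition}\label{pr:P}
We have $\PP\cup\PP^*\subseteq\Omega_{R,T,A}$.
\end{proposition}

\begin{proof}
Consider the copulas $B_\pi$ in the table
\[
\begin{array}{c|ccc|c|c}
\pi&\pi^R&\pi^T&\pi^A&(p_1,p_2,p_3)&(r,t,a)\\ \hline
2413&2413&3142&3142&(\frac14,\frac14,\frac12)&X_1\\
1432&3214&1432&3214&(\frac14,\frac14,\frac12)&X_2\\
2431&4213&4132&3241&(\frac14,\frac14,\frac12)&X_3\\
231&312&312&231&(\frac16,\frac13,\frac13)&X_4\\
346512&562134&561243&435612&(\frac16,\frac13,\frac13)&X_5
\end{array}
\]
We claim that the last column is correct, that $(p_2,1-p_3)$ is an $R$-witness and a $T$-witness, and that $(p_1,\frac12)$ is an $A$-witness.

The first two entries of the permutations show that $B_\pi-B_\pi^g$ takes the listed values at these points. It remains to check that the measures are not larger. Each listed zero corresponds to $\pi^g=\pi$. In the first three rows $b=\frac14$, so Lemma~\ref{le:fold}(b) applies. In the last two rows we use $r,t\le\frac13$ and $a\le\frac12-t$.

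Lemma~\ref{le:mix} with $\varphi_i=\psi_i$ now realizes $\PP$. Replacing $C$ by $C^{\sigma_1}$ realizes $\PP^*$.
\end{proof}

We will also need the two $\sigma_1$-invariant copulas
\[
K=\tfrac12(B_{1342}+B_{2431}),\qquad L=\tfrac12(B_{13542}+B_{24531}).
\]

\begin{proposition}\label{pr:S}
We have $\Sc\subseteq\Omega_{R,\sigma_1,\sigma_2}$.
\end{proposition}

\begin{proof}
Let $\tau=(1,2,3,8,4,9,10,5,6,7)$ and consider the table
\[
\begin{array}{c|cc|c}
C&(p_1,p_2)&(p_1',p_2')&(r,s_1,s_2)\\ \hline
K&(\frac14,\frac14)&(\frac12,\frac12)&Y_1^*\\
B_{12}&(\frac12,\frac12)&(\frac12,\frac12)&Y_2\\
B_{1243}&(\frac14,\frac12)&(\frac14,\frac12)&Y_3\\
B_{132}&(\frac13,\frac13)&(\frac13,\frac13)&Y_4\\
B_\tau&(\frac3{10},\frac3{10})&(\frac3{10},\frac25)&Y_5
\end{array}
\]
In each row the three coordinates in the last column equal
\[
(C-C^R)(p_1,p_1'),\qquad(C-C^{\sigma_1})(\tfrac12,p_2'),\qquad(C-C^{\sigma_2})(p_2,\tfrac12).
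\]
We check that the measures are not larger. The zeros come from $K^{\sigma_1}=K$ and $B_{12}^R=B_{12}$. The values of $b$ in the five rows are $\frac14,\frac12,\frac12,\frac13,\frac25$. The bounds $\mu_g\le b$ and $2r+s_1\le1$ therefore settle every other entry except $s_2$ in the last row.

For that entry we use the counting rule, and we must exclude the value $\frac4{10}$. A corner block with four occupied cells is either a lower left block with five columns and at least four rows, or the whole upper right quarter. The $\sigma_2$-images of these blocks contain the occupied cells $(4,8)$ and $(8,5)$, respectively. Hence $s_2=\frac3{10}$.

The three points above are thus witnesses in every row. The copulas $K^T$ and $B_\tau^T$ give $Y_1$ and $Y_5^*$, with witnesses of the same form once $p_j$ and $p_j'$ are exchanged. Since $R,\sigma_1,\sigma_2\in H$, Lemma~\ref{le:mix} applies to these seven copulas.
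\end{proof}

\begin{proposition}\label{pr:pairs}
Every point of the polygons listed in Theorem~\ref{th:pairs} for $(A,Q)$, $(R,Q)$, $(A,\sigma_1)$ and $(\sigma_1,Q)$ is attained by a copula.
\end{proposition}

\begin{proof}
Consider the following table, in which a dash marks a value that is not needed:
\[
\begin{array}{c|c|cccc}
C&(p_1,p_2,p_3)&r&a&s_1&q\\ \hline
L&(\frac15,\frac25,\frac12)&-&\frac15&0&-\\
B_{2413}&(\frac14,\frac12,\frac12)&-&\frac14&-&0\\
B_{1367542}&(\frac27,\frac37,\frac37)&\frac27&\frac27&\frac17&\frac17\\
B_{132}&(\frac13,\frac13,\frac13)&\frac13&\frac13&\frac13&\frac13\\
B_{1243}&(\frac14,\frac14,\frac12)&\frac14&\frac14&\frac12&\frac12\\
B_{12}&(\frac12,\frac12,\frac12)&0&0&\frac12&\frac12
\end{array}
\]
The difference $C-C^g$ takes the listed value at $(p_1,p_2)$ for $g\in\{R,A\}$, and at $(p_3,p_3)$ for $g\in\{\sigma_1,Q\}$. Again we check that the measures are not larger. The zeros are invariances. For $L$ we use $5a\le1+3s_1$. For $B_{2413}$, $B_{132}$ and $B_{12}$ we use $\mu_g\le b$, and for $B_{1243}$ also Proposition~\ref{pr:mixed}.

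For $B_{1367542}$, the lower left $3\times3$ block has two occupied cells, and the other three $3\times3$ corner blocks have one each. So all measures are at most $\frac27$. A corner block with two occupied cells contains $[0,\frac27]\times[0,\frac37]$. The images of this rectangle under $\sigma_1$ and under the two quarter turns are
\[
[\tfrac57,1]\times[0,\tfrac37],\qquad[\tfrac47,1]\times[0,\tfrac27],\qquad[0,\tfrac37]\times[\tfrac57,1].
\]
The first two contain the occupied cell $(7,2)$, and the third contains $(3,6)$. The counting rule gives $s_1=q=\frac17$.

For each of the pairs $(A,Q)$, $(R,Q)$ and $(A,\sigma_1)$, the rows in which both values are listed give all non-zero vertices of the polygon. Lemma~\ref{le:mix} with $\varphi_i=\psi_i$ realizes these three polygons.

For $(\sigma_1,Q)$ we use $L$, $B_{2413}$ and $B_{12}$. Since $A=\sigma_1Q$, we have $L^Q=L^A$. Also, $2413^{\sigma_1}=3142=2413^A$. So the three copulas have $(s_1,q)$ equal to $(0,\frac15)$, $(\frac14,0)$ and $(\frac12,\frac12)$, and in each case $(p_1,p_2)$ is a witness for both measures. Lemma~\ref{le:mix} applies once more.
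\end{proof}

The last construction combines two standard devices: a patchwork on the four quarters of the square (see \cite{DS}) and the Fr\'echet--Kuratowski embedding of a metric space by its distance functions.

\begin{proposition}\label{pr:length}
Every length function $\ell$ with $\max\ell\le\frac1{12}$ is realized by a copula, and every length function with $\max\ell\le\frac18$ is realized by a quasi-copula.
\end{proposition}

\begin{proof}
Let $c>0$ and $\max\ell\le c$. Suppose that we have continuous functions $F_{\alpha,\beta}$ on $\JJ^2$, for $\alpha,\beta\in\II$, which agree with $\Pi$ on the boundary of $\JJ^2$ and satisfy
\begin{equation}\label{eq:family}
F_{\alpha,\beta}(v,u)=F_{\beta,\alpha}(u,v),\qquad
\|F_{\alpha,\beta}-F_{\alpha',\beta'}\|=c\max\{|\alpha-\alpha'|,|\beta-\beta'|\}.
\end{equation}
Define $C$ on the four quarters of $\II^2$ by requiring, for $h\in H$, that
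\begin{equation}\label{eq:glue}
C^h=F_{\ell(h)/c,\ \ell(hT)/c}\qquad\text{on }\JJ^2 .
\end{equation}
The pieces fit together, since each equals $\Pi$ on the boundary of its quarter. The $2$-increasing property is preserved by the reflections and passes from the quarters to the whole square. The same is true of being non-decreasing and $1$-Lipschitz in each variable. So $C$ is a copula, or a quasi-copula, if all $F_{\alpha,\beta}$ have the corresponding property.

By the first identity in \eqref{eq:family}, formula \eqref{eq:glue} holds for all $h\in D_4$. The second identity and Lemma~\ref{le:fold}(a) then give
\[
\mu_g(C)=\max_{h\in D_4}|\ell(h)-\ell(gh)|=\ell(g).
\]
Here the last equality follows from the triangle inequalities and the choice $h=e$. It remains to construct the two families.

\textbf{Case I.} Let $c=\frac1{12}$. With $m=\min\{\alpha,\beta\}$, the matrix
\[
\begin{pmatrix}m&\alpha-m&1-\alpha\\ \beta-m&1-\alpha-\beta+m&\alpha\\ 1-\beta&\beta&0\end{pmatrix}
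\]
is doubly stochastic. Divide $\JJ^2$ into nine equal squares and spread $\frac1{12}$ times the entry $(i,j)$ uniformly over the square $(i,j)$. Let $F_{\alpha,\beta}(u,v)$ be the mass of $[0,u]\times[0,v]$. This function is $2$-increasing, is bilinear on each small square, and has the required boundary values. At the four interior grid points it equals $\frac m{12}$, $\frac\alpha{12}$, $\frac\beta{12}$ and $\frac1{12}$. This proves \eqref{eq:family}.

\textbf{Case II.} Let $c=\frac18$. Put $\theta(u,v)=(\frac18-|u-\frac14|-|v-\frac38|)_+$ and
\[
F_{\alpha,\beta}(u,v)=\tfrac12(u+v-\tfrac12)_++(\alpha-\tfrac12)\theta(u,v)+(\beta-\tfrac12)\theta(v,u).
\]
The function $\theta$ has maximum $\frac18$ and is positive only where $u+v>\frac12$ and $u<v<\frac12$. This gives the boundary values and \eqref{eq:family}. The function $F_{\alpha,\beta}$ is continuous and piecewise affine, and its partial derivatives take only the values $0$, $\frac12$, $\alpha$, $1-\alpha$, $\beta$ and $1-\beta$. So it is non-decreasing and $1$-Lipschitz in each variable.
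\end{proof}

\begin{proof}[Proof of Theorems~\ref{th:RTA}--\ref{th:D4}]
By Theorem~\ref{th:bounds}, the triple $(r,t,a)$ of any quasi-copula solves \eqref{eq:RTA}. Every solution lies in $\PP\cup\PP^*$ by Lemma~\ref{le:hull}, and every point of this set is attained by a copula by Proposition~\ref{pr:P}. This proves Theorem~\ref{th:RTA}. Theorem~\ref{th:H} follows in the same way from Proposition~\ref{pr:S}.

Projecting these two regions settles six of the pairs in Theorem~\ref{th:pairs}. The other nine follow from Theorem~\ref{th:bounds}, Proposition~\ref{pr:pairs} and the two symmetries in Section~\ref{sec:prelim}. Theorem~\ref{th:D4} follows from Theorem~\ref{th:bounds} and Proposition~\ref{pr:length}.
\end{proof}

\section{Concluding remarks}\label{sec:concl}

Within a proper subgroup of $D_4$, Theorems~\ref{th:RTA}--\ref{th:pairs} show that values up to $\frac14$ are restricted only by the triangle inequalities. Larger values are much more closely tied. For example, $\mu_T=\frac13$ forces $\mu_R=\mu_{\sigma_1}=\mu_{\sigma_2}=\mu_Q=\frac13$, and $\mu_A$ then ranges exactly over $[0,\frac16]$.

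We have not determined the whole six-dimensional range. We have found its part in the cube $[0,\frac1{12}]^6$, all its projections to pairs of coordinates, and two of its projections to triples. A complete description will need the $2$-increasing property: the triple $(\mu_{\sigma_1},\mu_{\sigma_2},\mu_T)=(0,0,\frac18)$ is attained by a quasi-copula and by no copula.

\end{document}
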